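# Minimax Rates for Learning from Honest but Contaminated Data Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner holds $n$ trusted samples and can acquire $m\le n$ samples from each of $K$ external data agents. Every agent samples honestly from its own distribution. An unknown subset of the agents, making up a fixed fraction, has contamination factor at most $\pi$, and the others are arbitrary. For every hypothesis class of VC dimension $d$, we prove that the minimax excess risk is, up to logarithmic factors,

$$
\min\left\{1,\ \sqrt{\frac dn},\ \ \pi+\sqrt{\frac d{Km}}+\Big(\frac d{Km^2}\Big)^{1/4}+\frac1{(nm^2)^{1/6}}+\frac1m\right\}.
$$

No distributional assumptions are made. The rate can be polynomially smaller than $m^{-1/2}$, which is both the worst-case resolution of a contamination test on one agent and the limit of learning from malicious agents. In particular, about $1/\varepsilon$ samples per agent and $\varepsilon^{-4}$ trusted samples give excess risk $\varepsilon$ when $\pi\lesssim\varepsilon$ and there are enough agents. Neither sample size grows more than polylogarithmically with $d$. The main step shows that, after a collective screening, the biases of the retained agents are approximately low-dimensional.

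## 1 Introduction

A data owner who wants a model for its own population often has too few samples to train one. Other agents hold more data, but their instruments, annotators and populations differ from the owner's in unknown ways. Vejling et al. (2025) proposed to inspect a small sample from each agent, test whether its contamination exceeds a threshold, and train on the agents that pass. Their aim is a better personalized model when agents are honest but unintentionally biased. Their guarantees concern wrongful exclusion, and they point out that contamination is not monotonically related to model performance. We determine how good the personalized model can be.

**Data contamination model:** The local agent has $n$ iid samples from an unknown distribution $P_0$ on $\mathcal Z=\mathcal X\times\{-1,1\}$. Agent $k\in[K]$ supplies $m$ iid samples from

$$
Q_k=(1-\pi_k)P_0+\pi_kP_k,
$$

where $P_k$ is arbitrary and $\pi_k\in[0,1]$ is the smallest factor permitting such a decomposition (Blanchard et al., 2010). All samples are independent. We assume only that the unknown set $G=\{k:\pi_k\le\pi\}$ has at least $\rho K$ elements. These good agents may be a minority.

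**The challenge:** Suppose the local labels have bias $\varepsilon$ and an agent's labels have the opposite bias. Training on this agent costs excess risk $\varepsilon$. Yet no test distinguishes it from a clean agent unless $m\gtrsim\varepsilon^{-2}$, even if $P_0$ is known. Learning from local data alone requires $n\gtrsim d/\varepsilon^2$. We show that accuracy $\varepsilon$ is attainable when both conditions fail.

**Main contributions:**

- We find the minimax excess risk in all of $n,m,K,d,\pi$, up to logarithms, for every VC class and every fixed $\rho\in(0,1)$ (Theorem 4.1). Knowledge of $\rho$ and $\pi$ is unnecessary (Corollary 4.4).
- We give a screening step after which the matrix of risks, indexed by agents and classifiers, is approximately of low rank, with a rank bound that does not grow with $d$ (Theorem 4.3). The trusted sample then corrects the bias that screening cannot detect.
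- We separate honest from malicious agents by a polynomial factor. Against malicious agents, trusted data cannot break the $m^{-1/2}$ barrier until it suffices for learning by itself (Theorem 4.5).

**Other related works:** Konstantinov and Lampert (2019) study iid sources with a trusted reference set. They weight sources by discrepancies whose estimation costs order $\sqrt{d/m}+\sqrt{d/n}$. For a constant fraction of adversarial sources, Konstantinov et al. (2020) obtain excess risk of order $\sqrt{d/m}$, up to logarithms. Jain and Orlitsky (2020) obtain $m^{-1/2}$ for VC classes, matching the lower bound for untrusted batches of Qiao and Valiant (2018). Charikar et al. (2017) introduced semi-verified learning, in which a few trusted points accompany untrusted data. To our knowledge, no earlier distribution-free guarantee in our model improves polynomially on $\min\{\sqrt{d/n},m^{-1/2}\}$.

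Hanneke and Kpotufe (2022) prove limits on adapting to unknown source quality. Parameter estimation from biased or contaminated sources is studied by Blanchard et al. (2024), Chakraborty and Maity (2026), and Tian et al. (2026).

The closest precedent for our upper bound concerns Gaussian mean-shift contamination, where consistent estimation is possible (Kotekal and Gao, 2025). Diakonikolas et al. (2025) reduce that problem at accuracy $\delta$ to dimension about $\delta^{-4}$, using exact identities for Gaussians with known covariance. Theorem 4.3 is a distribution-free counterpart, with $\delta$ corresponding to $\varepsilon\sqrt m$. It needs a different proof, since each agent has its own unknown noise law and a VC class has no given Euclidean structure.

We also borrow three standard devices. Cross-products of half samples estimate between-source covariance, as in Kong et al. (2020). Our final estimator is a difference estimator, as in prediction-powered inference (Angelopoulos et al., 2023). The lower bounds match moments by polynomial extrapolation, either in a noise variance (Cook and Stefanski, 1994) or in a reciprocal support size (Zhandry, 2012).

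## 2 Preliminaries

***Notations:*** We write $Pf=\int f\,dP$ and $x_+=\max(x,0)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The total mass norm of a signed measure is $\|\cdot\|_1$. The letter $C$ denotes absolute constants, and $c_\rho$ denotes positive constants depending only on $\rho$. Throughout, $n\ge m$ and

$$
L=\lceil\log(3Kmn)\rceil,\qquad D=dL,\qquad
\psi=\sqrt{\frac d{Km}}+\Big(\frac d{Km^2}\Big)^{1/4}+\frac1{(nm^2)^{1/6}}+\frac1m .
$$

### 2.1 Minimax excess risk

Let $\mathcal H$ be a class of classifiers of VC dimension $d\ge1$, taken countable to avoid measurability questions. Its loss class $\mathcal F$, consisting of the functions $f_h(x,y)=\mathbf 1[h(x)\ne y]$, also has VC dimension $d$. Define

$$
\mathcal E(\hat h)=P_0f_{\hat h}-\inf_{h\in\mathcal H}P_0f_h,\qquad
\mathfrak R=\inf_{\hat h}\ \sup\ \mathbb E\,\mathcal E(\hat h).
$$

The supremum is over $(P_0,Q_1,\dots,Q_K)$ with $|G|\ge\rho K$. The infimum allows randomized and improper learners that see all $n+Km$ samples.

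### 2.2 Standard inequalities

By Sauer's lemma, $\mathcal F$ induces at most $(N+1)^d$ patterns on $N$ points. Suppose a countable class of binary functions induces at most $e^A$ patterns on any $N$ points, and $Z_1,\dots,Z_N$ are independent. Then, with probability at least $1-e^{-x}$,

$$
\sup_g\Big|\frac1N\sum_{i=1}^N\big(g(Z_i)-\mathbb Eg(Z_i)\big)\Big|\le C\sqrt{\frac{1+A+x}{N}}. \tag{1}
$$

This follows from symmetrization, the finite maximal inequality and bounded differences, none of which needs identical distributions (Boucheron et al., 2013).

A U-statistic with symmetric kernel $g$ on $b\ge2$ iid points has variance at most

$$
\frac4b\,\mathbb E\big[\mathbb E[g(Z,Z')\mid Z]^2\big]+\frac4{b^2}\,\mathbb E\,g(Z,Z')^2 \tag{2}
$$

by the variance formula of Hoeffding (1948).

## 3 Proposed data acquisition procedure

If $m<32L$ or $d\le(n/m)^{2/3}$, the procedure uses the local empirical risk. Otherwise put $b=\lfloor m/(16L)\rfloor\ge2$ and $m_1=4Lb\in[m/8,m/4]$. Take four disjoint parts of size $m_1$ from each agent's sample, with empirical distributions $\hat Q_k^{(1)},\dots,\hat Q_k^{(4)}$.

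Let $s$ be the largest power of two not exceeding $\max\{1,\min(K/D,(n/m)^{2/3})\}$. Then $s\le d$. For a sufficiently large absolute constant $C_0$, set

$$
\gamma_t^2=\pi^2+\frac1{b^2}+\frac1{b\sqrt t},\qquad
\Delta^2=\frac{C_0}\rho\Big(\gamma_s^2+\frac{DL}{Km}+\sqrt{\frac D{Km^2}}\Big).
$$

**Discretization.** Choose one function for each pattern that $\mathcal F$ induces on the pooled first parts. This gives $\mathcal F'\subset\mathcal F$ with $|\mathcal F'|\le e^D$. Write $f'$ for the representative of $f$.

**Testing one agent.** Split the second part of each sample into $4L$ blocks of size $b$. For a map $\phi$ into a Euclidean unit ball and a scale $\gamma$, compute on each block

$$
T_1=\frac1{\gamma^2\binom b2}\sum_{i<j}\langle\phi(Z_i),\phi(Z_j)\rangle,\qquad
T_2=\frac1{b^2\gamma^4\binom b2}\sum_{i<j}\langle\phi(Z_i),\phi(Z_j)\rangle^2 .
$$

The map $\phi$ *flags* the agent at scale $\gamma$ if $\max(T_1,T_2)>100$ on at least half of its blocks. The first statistic detects a shifted mean. The second detects agents for which the first is too noisy.

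For a distribution $P$ and a tuple $\mathbf f\in(\mathcal F')^t$, let $W=\operatorname{Cov}_P(\mathbf f)$ and

$$
\phi_{P,\mathbf f}(z)=t^{-1/2}(I+W)^{-1/2}\big(\mathbf f(z)-P\mathbf f\big).
$$

We define a rounded version $\tilde\phi_{P,\mathbf f}$. Replace $(I+W)^{-1/2}$ by a nearest point of a fixed $1/(2b)$-net of the operator-norm unit ball, of size at most $(1+4b)^{t^2}$. Round each coordinate of $P\mathbf f$ to a nearest multiple of $1/b$. Both maps have norm at most one, and they differ by at most $1/b$ everywhere. For $t\le d$, the number of rounded maps is at most

$$
e^{tD}(1+4b)^{t^2}(b+1)^t\le e^{3tD}. \tag{3}
$$

**Screening groups.** A set $A\subset[K]$ is *coherent* if there is a distribution $P$, called its witness, with two properties:

- (C1) For all $f\in\mathcal F'$, $\ \sum_{k\in A}\big(|\hat Q_k^{(2)}f-Pf|-2\gamma_1\big)_+^2\le3D/m_1$.
- (C2) For all $t\le s$ and $\mathbf f\in(\mathcal F')^t$, the map $\tilde\phi_{P,\mathbf f}$ flags at most $5Dt$ agents of $A$ at scale $\gamma_t$.

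> **Procedure 1**
>
> 1. Acquire parts 1 and 2 from every agent.
> 2. Choose a maximal family of disjoint coherent sets, each of size at least $\rho K/2$. Let $S$ be its union. If $S$ is empty, use the local empirical risk.
> 3. Acquire parts 3 and 4 from the agents in $S$. With $\Pi$ the centering projection on $\mathbb R^S$, put
> $$\hat V(f,g)=\frac1K\Big\langle\Pi\big(\hat Q_k^{(3)}(f-g)\big)_{k\in S},\ \big(\hat Q_k^{(4)}(f-g)\big)_{k\in S}\Big\rangle .$$
> 4. Choose a maximal set of *anchors* $\mathcal N\subset\mathcal F'$ with $\hat V>15\Delta^2$ on all distinct pairs. Assign to each $f'\in\mathcal F'$ an anchor $f^\circ$ with $\hat V(f',f^\circ)\le15\Delta^2$.
> 5. With $\hat P_n$ the local empirical distribution, set
> $$\hat R(f)=\hat P_nf^\circ+\frac1{|S|}\sum_{k\in S}\hat Q_k^{(3)}(f'-f^\circ).$$
> 6. Output $\hat h\in\mathcal H$ minimizing $\hat R(f_h)$.

The external agents thus estimate only risk differences on which they nearly agree. The trusted sample estimates the risks of the anchors, and the main task is to show that there are few anchors.

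**Complexity:** The procedure uses two rounds of acquisition. Implemented by exhaustive search, it is not polynomial-time. Our results concern statistical complexity.

**Limitations:** The upper and lower bounds differ by a power of $L$, and we do not determine the sharp dependence on $\rho$. The iid assumption within each agent is essential, by Theorem 4.5.

## 4 Main results

**Theorem 4.1.** *For every class $\mathcal H$ of VC dimension $d\ge1$, and all $\rho\in(0,1)$, $\pi\in[0,1]$, $K\ge1$ and $n\ge m\ge1$,*

$$
\frac{c_\rho}{L^{5/2}}\min\Big\{1,\sqrt{\frac dn},\pi+\psi\Big\}\ \le\ \mathfrak R\ \le\ \frac{CL}\rho\min\Big\{1,\sqrt{\frac dn},\pi+\psi\Big\}.
$$

*Proof.* See Appendix A.3 for the upper bound and Appendix B for the lower bound. ∎

**Remark.** The terms $(nm^2)^{-1/6}$ and $1/m$ are the difficult lower bounds, because a small fraction of agents must conceal $P_0$ while sampling honestly. We approximate $P_0^{\otimes m}$ by a bounded signed combination of batch laws of randomly perturbed agents. The perturbations nearly erase the dependence on $P_0$, so a fixed background distribution can absorb the negative coefficients.

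The upper bound comes from estimating all risks simultaneously.

**Theorem 4.2.** *For $\rho\in(0,1]$, with probability at least $1-Ce^{-L}$,*

$$
\sup_{f\in\mathcal F}|\hat R(f)-P_0f|\le C\rho^{-1}(\pi+L\psi).
$$

*This holds for any countable class $\mathcal F$ of binary functions with VC dimension at most $d$. It requires only $\mathrm{TV}(Q_k,P_0)\le\pi$ for $k\in G$.*

*Proof.* See Appendix A.3. ∎

The central ingredient is the following property of the screening step.

**Theorem 4.3.** *Suppose $m\ge32L$ and $d>(n/m)^{2/3}$. With probability at least $1-2e^{-L}$, we have $|S\cap G|\ge\rho K/2$, and there is a subspace $E\subset\mathbb R^S$ of dimension at most $4s/\rho$ such that*

$$
\max_{f\in\mathcal F'}\ \frac1K\operatorname{dist}\big((Q_kf)_{k\in S},E\big)^2\le\frac C\rho\Big(\gamma_s^2+\frac{DL}{Km}\Big).
$$

*Proof.* See Appendix A.2. ∎

**Remark.** A bias of size $\varepsilon\ll m^{-1/2}$ in one direction is invisible in a batch. The same bias in $s$ whitened directions is visible once $s\varepsilon^2\gg\sqrt s/m$ and $\varepsilon\gg1/m$. Screening therefore leaves about $s$ directions, with a residual of order $m^{-1/2}s^{-1/4}$. Correcting those directions costs $\sqrt{s/n}$. Balancing the two errors gives $s=(n/m)^{2/3}$ and the rate $(nm^2)^{-1/6}$.

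**Corollary 4.4.** *Let $n\ge2m$, and let $\pi_{(1)}\le\dots\le\pi_{(K)}$ be the ordered contamination factors. A single learner, with no knowledge of these factors, satisfies*

$$
\mathbb E\,\mathcal E(\hat h)\le C\min\Big\{\sqrt{\frac{dL}n},\ \min_{j\in[K]}\frac Kj\big(\pi_{(j)}+L\psi\big)\Big\}.
$$

*Proof.* See Appendix A.3. ∎

**Theorem 4.5.** *Let $\rho\in(0,1)$. If agents outside $G$ may draw their batches from arbitrary laws on $\mathcal Z^m$, the minimax excess risk is at least $c_\rho\min\{\sqrt{d/n},(mL)^{-1/2}\}$, even for $\pi=0$.*

*Proof.* See Appendix B.3. The argument adapts the mixture construction of Qiao and Valiant (2018) to allow trusted data. ∎

## 5 Analysis of the rate

We fix $\rho$ and suppress powers of $L$ in this section. By Theorem 4.1, a small excess risk $\varepsilon$ is attainable exactly when either $n\gtrsim d/\varepsilon^2$ or all four of the following hold:

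$$
\pi\lesssim\varepsilon,\qquad m\gtrsim\frac1\varepsilon,\qquad n\gtrsim\frac1{m^2\varepsilon^6},\qquad K\gtrsim\frac d{m\varepsilon^2}+\frac d{m^2\varepsilon^4}.
$$

In the second alternative, the complexity of the class affects only the number of agents needed.

For example, take $\pi=0$, $K\ge dm^2$ and $d\ge n$, so that local learning alone is useless.

| Trusted samples | Rate with honest agents | Lower bound with malicious agents |
|---|---|---|
| $n=m$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $n=m^2$ | $m^{-2/3}$ | $m^{-1/2}$ |
| $n=m^3$ | $m^{-5/6}$ | $m^{-1/2}$ |
| $n\ge m^4$ | $m^{-1}$ | $m^{-1/2}$ |

The minimax risk is nonincreasing in $n$. Hence the restriction $n\ge m$ excludes no regime in which $m^{-1/2}$ can be beaten by more than logarithmic factors.

## 6 Conclusion

We have determined the distribution-free value of data from honest, contaminated agents, up to logarithmic factors. Inspection can bound the dimension of the remaining bias even when it cannot identify the biased agents, and a trusted sample can then correct that bias. Efficient algorithms and the sharp dependence on $\rho$ remain open.

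## Appendix A. Upper bounds: theoretical details and proofs

Until Section A.3, we condition on the first parts, so that $\mathcal F'$ is fixed.

### A.1 Properties of the screening step

**Lemma A1.** *Let $\|\phi\|\le1$ and $\gamma\ge1/b$, and consider an agent with distribution $Q$.*

1. *If $\|Q\phi\|\le3\gamma$ and $\|Q\phi\phi^\top\|_F\le3b\gamma^2$, it is flagged with probability at most $1/(3K)$.*
2. *If $\|Q\phi\|\ge100\gamma$, it escapes flagging with probability at most $1/(3K)$.*

*Proof.* Put $M=Q\phi\phi^\top$, $x=\|Q\phi\|^2/\gamma^2$ and $y=\|M\|_F/(b\gamma^2)$. For independent copies $\phi,\phi'$ under $Q$,

$$
\mathbb E\langle\phi,\phi'\rangle^4\le\mathbb E\langle\phi,\phi'\rangle^2=\|M\|_F^2,\qquad
\mathbb E\langle\phi,Q\phi\rangle^2\le\|M\|_F\|Q\phi\|^2,\qquad
\mathbb E(\phi^\top M\phi)^2\le\|M\|_F^3 .
$$

Using (2) and $b\gamma\ge1$, we obtain

$$
\mathbb ET_1=x,\quad\operatorname{Var}T_1\le4xy+4y^2,\qquad
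\mathbb ET_2=y^2,\quad\operatorname{Var}T_2\le4y^3+4y^2 .
$$

In case 1, both means are at most $9$ and both variances are at most $144$. Chebyshev's inequality gives $\mathbb P(\max(T_1,T_2)>100)\le288/91^2<1/8$.

In case 2, $x\ge10^4$. If $y\ge100$, then $\mathbb P(T_2\le100)\le(4y^3+4y^2)/(y^2-100)^2<1/8$. If $y<100$, then $\mathbb P(T_1\le100)\le404x/(x-100)^2<1/8$.

In either case, Hoeffding's inequality bounds the probability that at least half of the $4L$ blocks answer wrongly by $e^{-8L(3/8)^2}\le e^{-L}\le1/(3K)$. ∎

Given a witness $P$, define

$$
\theta_k(f)=Q_kf-Pf,\qquad
\chi_k(\mathbf f)=\theta_k(\mathbf f)^\top(I+W)^{-1}\theta_k(\mathbf f)=t\|Q_k\phi_{P,\mathbf f}\|^2 .
$$

Put $H=12D/m_1$ and $\Gamma_t=101^2\,t\gamma_t^2$. Note that $\Gamma_t\ge9\gamma_1^2$.

**Lemma A2.** *With probability at least $1-2e^{-L}$, every subset of $G$ is coherent, and every coherent set $A$, with any witness, satisfies*

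$$
\sum_{k\in A}(|\theta_k(f)|-3\gamma_1)_+^2\le H\qquad\text{for all }f\in\mathcal F', \tag{A.1}
$$

$$
\#\{k\in A:\chi_k(\mathbf f)>\Gamma_t\}\le10Dt\qquad\text{for all }t\le s,\ \mathbf f\in(\mathcal F')^t. \tag{A.2}
$$

*Proof.* Let $e_k(f)=\hat Q_k^{(2)}f-Q_kf$. Hoeffding's inequality and $m_1\gamma_1^2\ge4L$ give

$$
\mathbb E\,e^{m_1(|e_k(f)|-\gamma_1)_+^2}\le1+2\int_0^\infty e^{y}e^{-2m_1\gamma_1^2-2y}\,dy\le1+\frac1K .
$$

By independence, Markov's inequality and a union bound, except with probability $e^{1-2D}\le e^{-L}$,

$$
\sum_{k=1}^K(|e_k(f)|-\gamma_1)_+^2\le3D/m_1\qquad\text{for all }f\in\mathcal F'. \tag{A.3}
$$

Say that a rounded map in dimension $t$ *errs* on an agent if one of the two cases of Lemma A1 applies at scale $\gamma_t$ and the flagging decision is wrong. For a fixed map, errors are independent across agents. The probability of at least $5Dt$ errors is therefore at most $K^{5Dt}(3K)^{-5Dt}\le e^{-5Dt}$. By (3), except with probability $\sum_{t\ge1}e^{-2Dt}\le e^{-L}$, every rounded map with $t\le s$ errs on at most $5Dt$ agents. We work on these two events.

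Take $P=P_0$ and $k\in G$. Since $|Q_kf-P_0f|\le\pi\le\gamma_1$, inequality (A.3) gives (C1). For $\phi=\phi_{P_0,\mathbf f}$, we have $P_0\phi=0$ and

$$
\|P_0\phi\phi^\top\|_F=t^{-1}\|(I+W)^{-1}W\|_F\le t^{-1/2}.
$$

Consequently,

$$
\|Q_k\tilde\phi\|\le2\pi+\frac1b\le3\gamma_t,\qquad
\|Q_k\tilde\phi\tilde\phi^\top\|_F\le t^{-1/2}+2\pi+\frac2b\le3b\gamma_t^2,
$$

where we used $b\pi^2+1/b\ge2\pi$. Every flag on a good agent is thus an error, which gives (C2).

Now let $A$ be any coherent set. The triangle inequality, (C1) and (A.3) give (A.1). If $\chi_k(\mathbf f)>\Gamma_t$, then $\|Q_k\tilde\phi_{P,\mathbf f}\|\ge101\gamma_t-1/b\ge100\gamma_t$. Such an agent is either flagged or the subject of an error. Each possibility covers at most $5Dt$ agents of $A$, which proves (A.2). ∎

### A.2 Coherent sets are approximately low-dimensional

The next lemma is deterministic.

**Lemma A3.** *Suppose $A$ satisfies (A.1) and (A.2), and let $t\le s$. There are a set $B\subset A$ with $|A\setminus B|\le10Dt$ and a subspace $E_B\subset\mathbb R^B$ of dimension at most $t$ such that*

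$$
\max_{f\in\mathcal F'}\operatorname{dist}\big((\theta_k(f))_{k\in B},E_B\big)^2\le6|A|\Gamma_t/t+2H .
$$

*Proof.* We choose $f_1,\dots,f_t$ greedily, allowing repetitions. Given $\mathbf f_i=(f_1,\dots,f_i)$, write $\chi_k^i=\chi_k(\mathbf f_i)$, with $\chi_k^0=0$, and let $W_i=\operatorname{Cov}_P(\mathbf f_i)$. For $f\in\mathcal F'$, put $w=\operatorname{Cov}_P(\mathbf f_i,f)$ and define the residual

$$
r_k^i(f)=\theta_k(f)-w^\top(I+W_i)^{-1}\theta_k(\mathbf f_i).
$$

The regression coefficients here do not depend on $k$.

Positive semidefiniteness of covariance matrices gives $w^\top(I+W_i)^{-1}w\le\operatorname{Var}_Pf\le1/4$. The block inversion formula therefore yields

$$
\chi_k(\mathbf f_i,f)-\chi_k^i=\frac{r_k^i(f)^2}{1+\operatorname{Var}_Pf-w^\top(I+W_i)^{-1}w}\ge\frac45\,r_k^i(f)^2, \tag{A.4}
$$

and Cauchy–Schwarz yields

$$
|r_k^i(f)|\le|\theta_k(f)|+\tfrac12\sqrt{\chi_k^i}. \tag{A.5}
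$$

Let $B_i=\{k\in A:\chi_k^i\le\Gamma_t\}$, and choose $f_{i+1}$ to maximize $\sum_{k\in B_i}r_k^i(f)^2$. By (A.4), the sets $B_i$ decrease from $B_0=A$. By (A.2) applied to $\mathbf f_t$, each omits at most $10Dt$ agents.

Fix $k\in A$, and let $j$ be the largest $i\le t-1$ with $k\in B_i$. Telescoping (A.4) gives

$$
\sum_{i<j}r_k^i(f_{i+1})^2\le\tfrac54\chi_k^j\le\tfrac54\Gamma_t .
$$

For the last term, (A.5) and $3\gamma_1\le\sqrt{\Gamma_t}$ give

$$
r_k^j(f_{j+1})^2\le\tfrac92\Gamma_t+2\big(|\theta_k(f_{j+1})|-3\gamma_1\big)_+^2 .
$$

Sum over $k$, and apply (A.1) to each of $f_1,\dots,f_t$. We obtain

$$
\sum_{i=0}^{t-1}\ \max_{f\in\mathcal F'}\sum_{k\in B_i}r_k^i(f)^2\le6|A|\Gamma_t+2tH .
$$

Some index $i$ contributes at most $1/t$ of this bound. Take $B=B_i$, and let $E_B$ be spanned by the vectors $(\theta_k(f_l))_{k\in B}$ for $l\le i$. ∎

*Proof of Theorem 4.3.* Work on the event of Lemma A2. The set $G\setminus S$ is coherent, so maximality forces $|G\setminus S|<\rho K/2$. This proves the first claim.

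Fix one of the chosen coherent sets and call it $A_s$. Its subsets inherit (A.1) and (A.2). For $t=s,s/2,\dots,1$, apply Lemma A3 to $(A_t,t)$, and let $A_{t/2}$ be the set of omitted agents.

If $s>1$, then $Ds\le K$, so $|A_t|\le20Dt\le20Kt/s$ for $1\le t<s$. The bound $|A_t|\le20Kt/s$ also holds at $t=s$. Since $\gamma_t^2\le\sqrt{s/t}\,\gamma_s^2$,

$$
\sum_{t=1,2,4,\dots,s}|A_t|\gamma_t^2\le20K\gamma_s^2\sum_{t=1,2,4,\dots,s}\sqrt{t/s}\le CK\gamma_s^2 .
$$

On the final omitted set $A_{1/2}\subset A_1$, use the zero subspace. By (A.1), the squared error there is at most $18|A_1|\gamma_1^2+2H$.

There are at most $CL$ pieces, and the direct sum of their subspaces has dimension at most $2s-1$. Add the constant vector to account for $Pf$. Every vector $(Q_kf)_{k\in A_s}$ is then within squared distance $C(K\gamma_s^2+HL)$ of one fixed subspace of dimension at most $2s$.

Finally, take the direct sum over the at most $2/\rho$ chosen coherent sets, and use $H\le96D/m$. ∎

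### A.3 Risk bounds

*Proof of Theorem 4.2.* If $m<32L$, the bound is trivial. If $d\le(n/m)^{2/3}$, then $\sqrt{d/n}\le(nm^2)^{-1/6}$ and (1) applies. Assume that neither holds, and work on the event of Theorem 4.3. Each concentration bound below fails with probability at most $Ce^{-L}$.

*Step 1: discretization.* Apply (1) to the class $\{|f-g|:f,g\in\mathcal F\}$ and the first parts of the good agents. Since $f=f'$ on those points,

$$
\sup_fP_0|f-f'|\le\pi+C\sqrt{D/(\rho Km)}. \tag{A.6}
$$

*Step 2: estimating disagreement.* Condition on parts 1 and 2, which determine $\mathcal F'$ and $S$. For $f,g\in\mathcal F'$, let

$$
q=(Q_k(f-g))_{k\in S},\qquad V(f,g)=\|\Pi q\|^2/K .
$$

The two empirical vectors in $\hat V$ are $q+\xi$ and $q+\xi'$. All coordinates of $\xi$ and $\xi'$ are independent, centered and sub-Gaussian with variance proxy $1/m_1$. We have

$$
K(\hat V-V)=\langle\Pi q,\xi+\xi'\rangle+\langle\Pi\xi,\xi'\rangle .
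$$

The first term is sub-Gaussian with variance proxy $2KV/m_1$. For $|\lambda|\le m_1/2$, the second satisfies

$$
\mathbb Ee^{\lambda\langle\Pi\xi,\xi'\rangle}\le\mathbb Ee^{\lambda^2\|\xi\|^2/(2m_1)}\le(1-\lambda^2/m_1^2)^{-K/2}\le e^{K\lambda^2/m_1^2}.
$$

Chernoff's bound and a union bound over at most $e^{2D}$ pairs give, for all pairs,

$$
|\hat V-V|\le C\Big(\sqrt{\frac{VD}{Km}}+\sqrt{\frac D{Km^2}}+\frac D{Km}\Big)\le\frac V2+\Delta^2 . \tag{A.7}
$$

Write $\bar Q=|S|^{-1}\sum_{k\in S}Q_k$. Hoeffding's inequality also gives, for all pairs,

$$
\Big|\frac1{|S|}\sum_{k\in S}\hat Q_k^{(3)}(f-g)-\bar Q(f-g)\Big|\le C\sqrt{\frac D{\rho Km}} . \tag{A.8}
$$

*Step 3: counting anchors.* The vectors $y_f=K^{-1/2}\Pi(Q_kf)_{k\in S}$ lie in the unit ball. By Theorem 4.3 and the choice of $C_0$, each is within $\Delta$ of the subspace $\Pi E$. By (A.7), distinct anchors satisfy $\|y_f-y_g\|^2=V(f,g)>9\Delta^2$.

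The projections of the anchors onto $\Pi E$ are therefore $\Delta$-separated. Comparing volumes and using $\Delta\ge1/m$, we get

$$
|\mathcal N|\le(1+2/\Delta)^{4s/\rho}\le e^{4sL/\rho}.
$$

The anchors are independent of the trusted sample, so

$$
\max_{g\in\mathcal N}|\hat P_ng-P_0g|\le C\sqrt{sL/(\rho n)} . \tag{A.9}
$$

*Step 4: remaining bias.* By (A.7), $V(f',f^\circ)\le32\Delta^2$. Averaging over $S\cap G$ and applying Cauchy–Schwarz gives

$$
|(\bar Q-P_0)(f'-f^\circ)|\le2\pi+\sqrt{\frac{K\,V(f',f^\circ)}{|S\cap G|}}\le2\pi+\frac{8\Delta}{\sqrt\rho}. \tag{A.10}
$$

Adding (A.6) and (A.8)–(A.10), the uniform error is at most

$$
\frac C\rho\Big(\pi+\frac1b+\frac1{b^{1/2}s^{1/4}}+L\sqrt{\frac d{Km}}+\Big(\frac D{Km^2}\Big)^{1/4}+\sqrt{\frac{sL}n}\Big).
$$

Our parameters satisfy

$$
b\ge\frac m{32L},\qquad s\le(n/m)^{2/3},\qquad s^{-1/4}\le2\big((D/K)^{1/4}+(m/n)^{1/6}\big).
$$

Substituting these bounds proves the theorem. ∎

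*Proof of the upper bound in Theorem 4.1.* A minimizer of $\hat R$ has excess risk at most twice the uniform error. The failure event contributes at most $Ce^{-L}\le C\psi$ to the expectation. Local empirical risk minimization has expected excess risk at most $C\sqrt{dL/n}$ by (1), and every learner has excess risk at most one. Take the best of these three bounds. ∎

*Proof of Corollary 4.4.* Using half of the trusted sample, run the procedure for all dyadic $\rho\in[1/(2K),1]$ and all dyadic $\pi\in[1/(2m),1]$. Add the local empirical risk minimizer to this list of at most $CL^2$ classifiers.

Select from the list using the other half. This costs at most $C\sqrt{L/n}$ in expectation, which both claimed bounds absorb. For each $j$, the grid contains a pair with $\rho\in[j/(2K),j/K]$ and $\pi\in[\pi_{(j)},2\pi_{(j)}+1/m]$. Theorem 4.2 applies to that pair. ∎

## Appendix B. Lower bounds: theoretical details and proofs

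Identify $r\le d$ shattered points with $[r]$. For $\theta\in[-1,1]^r$, define

$$
\nu_\theta(x,y)=\frac{1+y\theta_x}{2r}.
$$

Draw $v$ uniformly from $\{-1,1\}^r$ and take $P_0=\nu_{\varepsilon v}$. Then $\mathcal E(\hat h)=\varepsilon\,\#\{x:\hat h(x)\ne v_x\}/r$.

For a prior $\mu$ on distributions, write $M[\mu]=\int Q^{\otimes m}\mu(dQ)$ for the law of one batch. Set

$$
\beta=\frac{1-\rho}{100},\qquad\eta=\frac1{30K},\qquad J=5L,\qquad\varepsilon_0=\tfrac14\min\{1,\sqrt{d/n}\}.
$$

Since $L\ge2$ and $e^L\ge3K$, we have $3\cdot2^{-J}\le\eta$.

### B.1 Reduction and the first three terms

**Lemma B1.** *Let $n\varepsilon^2\le r/16$. Suppose each prior $\mu_v$ gives mass at least $1-\beta$ to distributions with contamination factor at most $\pi$ relative to $\nu_{\varepsilon v}$. Suppose also that some probability measure $M_*$, independent of $v$, satisfies one of the following:*

- *(a) $\mathrm{KL}(M[\mu_v]\,\|\,M_*)\le r/(16K)$ for all $v$;*
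- *(b) $\mathrm{TV}(M[\mu_v],M_*)\le3\eta$ for all $v$.*

*Then $\mathfrak R\ge\varepsilon/8$.*

*Proof.* Given $v$, draw $Q_1,\dots,Q_K$ independently from $\mu_v$. Let $p_x=\mathbb P(\hat h(x)\ne v_x)$.

We have $\mathrm{KL}(\nu_{\varepsilon v}\|\nu_0)\le\varepsilon^2$. Under (a), the mutual information between $v$ and all the data is therefore at most $r/8$. Independence of the coordinates of $v$, with the inequalities of Fano and Pinsker, gives

$$
\sum_x2(1/2-p_x)^2\le\sum_xI(v_x;\hat h(x))\le r/8 .
$$

Hence the average of the $p_x$ is at least $1/4$.

Under (b), replace all external batches by independent draws from $M_*$. This changes each $p_x$ by at most $3K\eta=1/10$, and the preceding argument applies.

Finally, Markov's inequality gives $\mathbb P(|G|<\rho K)\le1/100$. Thus $\mathfrak R\ge\varepsilon(1/4-1/10-1/100)\ge\varepsilon/8$. ∎

To prove the lower bound in Theorem 4.1, it suffices to show $\mathfrak R\ge c_\rho L^{-5/2}\min(\varepsilon_0,a)$ for each of the five summands $a$ of $\pi+\psi$. For the first three, we use (a) with $r=d$ and $M_*=\nu_0^{\otimes m}$.

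**The term $\pi$.** Take $\varepsilon=\min(\varepsilon_0,\pi)$ and give every agent the distribution $\nu_0$. All agents are good, because $\nu_0\ge(1-\pi)\nu_{\varepsilon v}$.

**The term $\sqrt{d/(Km)}$.** Give every agent the distribution $\nu_{\varepsilon v}$. The divergence is at most $m\varepsilon^2$, so we may take $\varepsilon=\min\{\varepsilon_0,\sqrt{d/(16Km)}\}$.

**The term $(d/(Km^2))^{1/4}$.** If $d\ge K$, the previous term dominates. Otherwise take

$$
\varepsilon=\min\Big\{\varepsilon_0,\ \frac\beta2\Big(\frac d{Km^2}\Big)^{1/4}\Big\}.
$$

An agent has distribution $\nu_{\zeta v}$, where $\zeta=\varepsilon$ with probability $1-\beta$, and $\zeta=-(1-\beta)\varepsilon/\beta$ otherwise. Then $\mathbb E\zeta=0$, and $m|\zeta\zeta'|\le1$ for an independent copy $\zeta'$. Therefore

$$
\mathrm{KL}\le\chi^2=\mathbb E(1+\zeta\zeta')^m-1\le\mathbb Ee^{m\zeta\zeta'}-1\le m^2(\varepsilon/\beta)^4\le\frac d{16K}.
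$$

### B.2 Concealing the local distribution

Let $\lambda_\delta^N$ be the law of $N$ independent signs with mean $\delta\ge0$.

**Lemma B2.** *There is $\kappa=\kappa(\rho)\in(0,1/4]$ with the following property. If $N\delta^2\le\kappa/L$, some probability measure $\lambda'$ satisfies*

$$
|\lambda'-\lambda_0^N|\le\tfrac\beta2\,\lambda_0^N\quad\text{pointwise},\qquad\|\lambda'-\lambda_\delta^N\|_1\le\eta .
$$

*Proof.* Put $\eta'=\beta\eta/16$. By Hoeffding's inequality, the event

$$
\Omega=\Big\{\Big|\sum_i\omega_i\Big|\le N\delta+\sqrt{2N\log(2/\eta')}\Big\}
$$

has probability at least $1-\eta'$ under both laws. On $\Omega$, the likelihood ratio $\ell=\prod_i(1+\delta\omega_i)$ satisfies

$$
|\log\ell|\le2N\delta^2+\sqrt{2N\delta^2\log(2/\eta')}.
$$

Since $\log(2/\eta')/L$ is bounded in terms of $\rho$, a small enough $\kappa$ makes this at most $\beta/8$. Then $|\ell-1|\le\beta/4$ on $\Omega$.

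Let $a=\lambda_\delta^N(\Omega)-\lambda_0^N(\Omega)$, so that $|a|\le\eta'$. Give $\lambda'$ the density $1+(\ell-1)\mathbf 1_\Omega-a$ with respect to $\lambda_0^N$. This density integrates to one and lies within $\beta/2$ of one. Moreover, $\|\lambda'-\lambda_\delta^N\|_1\le3\eta'\le\eta$. ∎

**Lemma B3.** *Suppose every point of $[0,1]$ is within $1/(4J^2)$ of a finite set $\mathcal T\subset(0,1]$. There are weights $(c_\tau)_{\tau\in\mathcal T}$ with $\sum_\tau|c_\tau|\le2$ such that $\sum_\tau c_\tau q(\tau)=q(0)$ for every polynomial $q$ of degree at most $J$.*

*Proof.* Markov's polynomial inequality on $[0,1]$ states that $\|q'\|_\infty\le2J^2\|q\|_\infty$. Hence $\|q\|_\infty\le\max_{\mathcal T}|q|+\|q\|_\infty/2$. The functional $(q(\tau))_{\tau\in\mathcal T}\mapsto q(0)$ is therefore well defined and has norm at most two for the maximum norm. Extend it to $\mathbb R^{\mathcal T}$ by the Hahn–Banach theorem. ∎

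**Lemma B4.** *Let $n\varepsilon^2\le r/16$, and let $\mathcal T$ and $(c_\tau)$ be as in Lemma B3. For each $\tau$ and $v$, suppose a Markov kernel from sign vectors to distributions sends $\lambda_{\delta_\tau}^{N_\tau}$ to a prior $\Lambda_{\tau,v}$, and sends $\lambda_0^{N_\tau}$ to a prior $\Lambda_\tau$ independent of $v$. If $N_\tau\delta_\tau^2\le\kappa/L$ for all $\tau$, and*

$$
\Big\|\nu_{\varepsilon v}^{\otimes m}-\sum_\tau c_\tau M[\Lambda_{\tau,v}]\Big\|_1\le\eta\qquad\text{for all }v, \tag{B.1}
$$

*then $\mathfrak R\ge\varepsilon/8$.*

*Proof.* Pass the measure from Lemma B2 through the kernel. This gives a prior $\Lambda'_{\tau,v}$ with

$$
|\Lambda'_{\tau,v}-\Lambda_\tau|\le\tfrac\beta2\Lambda_\tau,\qquad\|\Lambda'_{\tau,v}-\Lambda_{\tau,v}\|_1\le\eta .
$$

With $\bar c=\sum_\tau|c_\tau|\in[1,2]$, define

$$
\mu_v=(1-\beta)\,\delta_{\nu_{\varepsilon v}}+\sum_\tau\Big[\frac{\beta|c_\tau|}{\bar c}\Lambda_\tau-(1-\beta)c_\tau\big(\Lambda'_{\tau,v}-\Lambda_\tau\big)\Big],
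$$

where $\delta_{\nu_{\varepsilon v}}$ is a point mass. Each bracket is a nonnegative measure, and the brackets have total mass $\beta$. Thus $\mu_v$ is a prior under which an agent is exactly clean with probability at least $1-\beta$.

The batch law $M[\mu_v]$ is the sum of a signed measure independent of $v$ and the term

$$
(1-\beta)\Big(\nu_{\varepsilon v}^{\otimes m}-\sum_\tau c_\tau M[\Lambda'_{\tau,v}]\Big),
$$

whose norm is at most $3\eta$. Any two laws $M[\mu_v]$ are consequently within total variation distance $3\eta$. Apply Lemma B1(b), taking one of them as $M_*$. ∎

### B.3 The remaining terms

**The term $(nm^2)^{-1/6}$.** If $n>m^4$, this term is smaller than $1/m$, which is treated next. Assume $n\le m^4$, and set

$$
r=\min\{d,\lfloor(n/m)^{2/3}\rfloor\}\le m^2,\qquad
\sigma_*^2=\frac{\sqrt r}{8m},\qquad
\varepsilon^2=\min\Big\{\frac r{16n},\ \frac{\kappa\sigma_*^2}{4J^2Lr}\Big\}.
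$$

For $\tau\in[0,1]$, let $\sigma_\tau^2=\varepsilon^2+\tau\sigma_*^2$. Then $\sigma_\tau^2\le\sqrt r/(4m)\le1$. Send a sign vector $\omega$ of length $r$ to $\nu_\theta$, where $\theta_x=\sigma_\tau v_x\omega_x$. Uniform signs give a prior independent of $v$.

Take $\delta_\tau=\varepsilon/\sigma_\tau$ and $\mathcal T=\{j/(4J^2):1\le j\le4J^2\}$. On $\mathcal T$ we have $r\delta_\tau^2\le\kappa/L$. At $\tau=0$ we have $\theta=\varepsilon v$ almost surely.

To check (B.1), expand the density of $M[\Lambda_{\tau,v}]$ with respect to $\nu_0^{\otimes m}$ as $\sum_{j=0}^mg_j(\tau)$, where

$$
g_j(\tau)=\sum_{I\subset[m],\,|I|=j}\mathbb E_\theta\prod_{i\in I}y_i\theta_{x_i}.
$$

The coordinates of $\theta$ are independent, with $\mathbb E\theta_x^{2l}=\sigma_\tau^{2l}$ and $\mathbb E\theta_x^{2l+1}=\varepsilon v_x\sigma_\tau^{2l}$. Hence $g_j$ is a polynomial in $\tau$ of degree at most $j/2$.

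The $g_j$ are orthogonal in $L^2(\nu_0^{\otimes m})$. For an independent copy $\theta'$,

$$
\|g_j\|_2^2=\binom mj\,\mathbb E\big(\langle\theta,\theta'\rangle/r\big)^j .
$$

All moments $\mathbb E\langle\theta,\theta'\rangle^j=\|\mathbb E\theta^{\otimes j}\|^2$ are nonnegative. The products $\theta_x\theta'_x$ are independent, have mean $\varepsilon^2$, and lie in $[-\sigma_\tau^2,\sigma_\tau^2]$. Hoeffding's lemma gives

$$
\sum_j4^j\|g_j\|_2^2\le\mathbb Ee^{4m\langle\theta,\theta'\rangle/r}\le\exp\big(4m\varepsilon^2+8m^2\sigma_\tau^4/r\big)\le e .
$$

Thus $\|\sum_{j>J}g_j(\tau)\|_2\le2^{-J}$ for every $\tau\in[0,1]$. The weights $c_\tau$ reproduce the terms $j\le J$ exactly, so the left side of (B.1) is at most $3\cdot2^{-J}\le\eta$.

Finally, $r^{3/2}\le n/m$ implies $\varepsilon^2\ge c_\rho L^{-3}r/n$. Lemma B4 yields

$$
\mathfrak R\ge c_\rho L^{-3/2}\min\{\sqrt{d/n},(nm^2)^{-1/6}\}.
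$$

**The term $1/m$.** Take $r=d$ and set

$$
N_0=4J^2+2m^2,\qquad
\mathcal T=\{N_0/N:\ N_0\le N\le4J^2N_0\},\qquad
\varepsilon^2=\min\Big\{\varepsilon_0^2,\ \frac\kappa{4J^2N_0L}\Big\},
$$

where $N$ ranges over integers. The nodes run from $1/(4J^2)$ to $1$ with gaps at most $1/N_0$, so Lemma B3 applies.

For $\tau=N_0/N$, draw $x_1,\dots,x_N$ independently and uniformly from $[r]$. Send a sign vector $\omega$ to the empirical distribution of the $N$ points $(x_i,v_{x_i}\omega_i)$. With $\delta_\tau=\varepsilon$, these points are iid from $\nu_{\varepsilon v}$. With uniform signs, they are iid from $\nu_0$. Also, $N\varepsilon^2\le\kappa/L$.

The agent samples $m$ indices from $[N]$ with replacement. Equalities among these indices define a partition $\mathcal P$ of $[m]$. With $z=1/N$,

$$
M[\Lambda_{\tau,v}]=\sum_{\mathcal P}z^{m-|\mathcal P|}\prod_{i=0}^{|\mathcal P|-1}(1-iz)\ \nu^{\mathcal P}=\sum_{j\ge0}z^jA_j .
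$$

Here $\nu^{\mathcal P}$ assigns an independent draw from $\nu_{\varepsilon v}$ to each block. The signed measures $A_j$ do not depend on $N$, and $A_0=\nu_{\varepsilon v}^{\otimes m}$. For every $z>0$,

$$
\sum_jz^j\|A_j\|_1\le\sum_{\mathcal P}z^{m-|\mathcal P|}\prod_{i=0}^{|\mathcal P|-1}(1+iz)\le\prod_{i=0}^{m-1}(1+2iz)\le e^{m^2z}.
$$

For the middle inequality, build the partition one element at a time. If $i$ elements form $l\le i$ blocks, the choices for the next element have total weight $lz+(1+lz)\le1+2iz$.

Evaluate this bound at $z=m^{-2}$. Since $1/N\le1/(2m^2)$, we get $\sum_{j>J}N^{-j}\|A_j\|_1\le e\,2^{-J-1}$. The weights $c_\tau$ preserve $A_0$ and cancel the terms $1\le j\le J$. The left side of (B.1) is therefore at most $e\,2^{-J}\le\eta$.

As $4J^2N_0\le CL^4m^2$, Lemma B4 gives

$$
\mathfrak R\ge c_\rho L^{-5/2}\min\{\varepsilon_0,1/m\}.
$$

This completes the proof of Theorem 4.1. ∎

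*Proof of Theorem 4.5.* Take $r=d$ and $\varepsilon^2=\min\{\varepsilon_0^2,\kappa/(mL)\}$. Represent a batch as $(x_i,v_{x_i}\omega_i)_{i\le m}$, with independent uniform $x_i$. Lemma B2 with $N=m$ gives a law $M'_v$ satisfying

$$
M'_v\le(1+\beta/2)\,\nu_0^{\otimes m},\qquad\|M'_v-\nu_{\varepsilon v}^{\otimes m}\|_1\le\eta .
$$

Let each agent independently be clean with probability $1-\beta$. Otherwise, let it draw its batch from the probability measure $\beta^{-1}\big(\nu_0^{\otimes m}-(1-\beta)M'_v\big)$. For every $v$, the resulting batch law is within $\eta$ of $\nu_0^{\otimes m}$. The proof of Lemma B1(b) uses only the batch laws and the probability that an agent is good, so it gives risk at least $\varepsilon/8$. ∎
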